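\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\Ot{\tilde O}
\def\cC{\mathcal{C}}
\def\cZ{\mathcal{Z}}
\def\core{\mathrm{core}}
\def\block{{\rm P}_{\rm B}}
\def\blockg{{\rm P}_{{\rm B},\gamma}}

\begin{document}
\title{Finite-Length Scaling without the Ensemble:\\
Tanner Codes on Expanders of Growing Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider transmission over the binary erasure channel with a Tanner code on a
\emph{fixed} $d$-regular graph with $m$ vertices. Each vertex fills in up to
$k-1$ erasures, where $k\ge3$ is a constant. Assume that all non-trivial
eigenvalues of the graph have modulus at most $d/(\log m)^{A_k}$, for a suitable
constant $A_k$. We prove that, as $m\to\infty$, the probability of a large
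decoding failure obeys the Gaussian scaling law
\[
\blockg(\epsilon)=Q\big(\sqrt n\,(\epsilon^*(G)-\epsilon)/\alpha\big)+o(1).
\]
Here $n$ is the blocklength, $\epsilon^*(G)$ is the finite-length threshold of
the code, and $\alpha$ is explicit and depends only on $k$ and $d$. Equivalently,
the $k$-core of the percolated graph appears in the same Gaussian window as for
the complete graph. The assumption forces $d$ to grow, but a power of $\log m$
is enough. We locate $\epsilon^*(G)$ only to leading order.
\end{abstract}

\section{Introduction}

The waterfall of an iterative erasure decoder is well understood for a code
drawn at random. Amraoui, Montanari, Richardson and Urbanke \cite{AMRU04,AMRU09}
showed that the probability of a large failure, averaged over a standard LDPC
ensemble, is asymptotically $Q(\sqrt n(\epsilon^*-\epsilon)/\alpha)$. They also
argued for a threshold shift of order $n^{-2/3}$, which Dembo and Montanari
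\cite{DM} proved for Poisson ensembles. Janson and Luczak \cite{JL} obtained the
Gaussian law for the $k$-core of a random graph. A communication system, however,
uses one code, often given by an algebraic recipe. Does the law describe that code?

\vspace{0.2cm}
{\bf The ensemble enters at every step.} The proofs just quoted rest on the fact
that the residual graph is uniformly random given a few counts
\cite{PSW,LMSS}. On a fixed graph no such sufficient statistic exists. The
decoder moves through a particular geometry, and the state is an entire set of
vertices.

\vspace{0.2cm}
{\bf Density evolution does not resolve the window.} Inside the window the
decoder needs a number of iterations that is polynomial in the size of the graph,
far beyond its girth. Moreover, when the degree is small, the errors made by
mean-field approximations are much larger than the width of the window.

\vspace{0.2cm}
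{\bf Expansion is enough.} We show that a spectral condition nevertheless
determines the shape and the width of the waterfall. The class is that of Tanner
codes \cite{Tan,SS} with bounded-distance decoding at the vertices. The
condition can be checked on the given graph, and it involves neither girth nor
symmetry. Under it, the choice of graph can translate the waterfall but cannot
make it steeper. For Ramanujan graphs of suitable polylogarithmic degree this
gives explicit codes whose block erasure probability obeys the scaling law.

\vspace{0.2cm}
The result has limits. Each bit takes part in two component codes. The degree
grows while $k$ stays fixed, so with good component codes the rate tends to one.
Bipartite graphs and bounded-degree codes, such as $(3,6)$ LDPC codes, are not
covered. We do not prove the $n^{-2/3}$ shift for individual codes.

For the giant component, whose transition is continuous, the critical window on
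deterministic graphs was determined in \cite{BCHSS,Nac,HN}. The $2$-core of
high-girth expanders is studied in \cite{KLS}, and the limiting size of the
$k$-core of dense graphs in \cite{BCZ}. Tillich and Z\'emor \cite{TZ} bound the
width of the maximum-likelihood transition of an individual code. We know of no
earlier determination of the $k$-core window under a spectral assumption.

Several tools below are borrowed. The conditional law of the core goes back to
\cite{PSW}. Recursions for ratios of partition functions appear in \cite{HL,LW},
and a recursive coupling for degree constraints in \cite{CG}. Our ghosts
resemble the golden half-edges of \cite{JL}. Running an exploration for one
mixing time, so that it forgets its starting point, is an idea from \cite{HN}.

\section{Heuristic arguments}

Nothing in this section is used in the proofs.

Start from a very noisy channel and improve it continuously, running the decoder
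as bits are revealed. At some random erasure probability the residual graph
collapses. We want the distribution of this random threshold.

Approximating its mean to within the window looks hopeless, so we do not try.
Instead we study the martingale of its conditional expectations. A central limit
theorem needs the increments only up to a relative error $o(1)$, and errors in
the drift never enter.

We reveal as little as possible. Of a vertex that is still stuck we learn only
that it sees at least $k$ erasures. Its erased edges then still point to nearly
uniform neighbours, so a decoding avalanche is locally a branching random walk.

The increments measure the effect on the threshold of helping the decoder at
\emph{one given} vertex. The effect of a \emph{uniformly chosen} bit is known
exactly, since revealing such a bit amounts to improving the channel. The two
are linked as follows. Near the critical point, help at one vertex starts a
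critical branching walk. This walk survives for a mixing time $t$ with
probability of order $1/t$, and its first surviving particle is then uniformly
placed. The vertices it visited are unlikely to be touched again before the
collapse. Thus a fraction of order $1/t$ of the effect equals that of uniform
help, and the rest has the same form as the quantity we began with. This is a
contraction. It shows that help is worth the same amount wherever it is given.

\section{Results}

Let $G$ be a simple $d$-regular graph with $m$ vertices and $n=md/2$ edges. Bits
sit on the edges, and each vertex imposes a code of length $d$ and minimum
distance at least $k$. Whenever a vertex sees fewer than $k$ erasures, the
decoder fills them in. It stops at the $k$-core of the graph of erased edges.

Let $P$ be the adjacency matrix divided by $d$. Let $\eta$ be the largest modulus
of an eigenvalue of $P$ orthogonal to the constants; note that $\eta\ge1/d$. Put
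$\pi_b(\mu)=e^{-\mu}\mu^b/b!$ and $\psi_b=\sum_{j\ge b}\pi_j$, and define
\[
c_*=\min_{\mu>0}\frac{\mu}{\psi_{k-1}(\mu)}=\frac{\mu_*}{\psi_{k-1}(\mu_*)},
\qquad \nu_*=\psi_k(\mu_*).
\]
For $\gamma\in(0,1)$, let $\blockg(G,\epsilon)$ be the probability that, on
BEC$(\epsilon)$, the residual graph has at least $\gamma\nu_*m$ vertices. Define
$\epsilon^*(G)$ by $\blockg(G,\epsilon^*(G))=1/2$. As usual, $Q$ is the standard
Gaussian tail.

\begin{theorem}[Scaling of Individual Expander Codes]\label{thm}
For every $k\ge3$ there is a constant $A_k$ with the following property. Fix
$\gamma\in(0,1)$, and let $G$ run through any sequence of regular graphs with
$m\to\infty$ and $\eta\le(\log m)^{-A_k}$. Then $d\,\epsilon^*(G)\to c_*$, and
\[
\sup_{\epsilon}\left|\blockg(G,\epsilon)-
Q\Big(\frac{\sqrt n\,(\epsilon^*(G)-\epsilon)}{\alpha}\Big)\right|\to0,
\qquad
\alpha^2=\frac{\sigma^2}{2d},\quad
\sigma^2=c_*^2\Big(\frac{c_*}{\mu_*}-1\Big).
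\]
\end{theorem}

\begin{corollary}\label{cor}
If in addition the girth is at least $3\log\log m$, the same law holds for the
block erasure probability $\block(G,\epsilon)$.
\end{corollary}

The non-bipartite graphs of Lubotzky, Phillips and Sarnak \cite{LPS} have
$\eta\le2/\sqrt d$ and girth $\Omega(\log m/\log d)$. They satisfy both
assumptions if $d\ge4(\log m)^{2A_k}$ and $d$ is at most a fixed power of $\log m$.

Table~\ref{tab} lists some parameters. Its last column compares $\alpha^2$ with
the variance due to the number of erasures alone. For the complete graph,
$(\sigma^2-2c_*)/4$ is the variance constant of \cite[Theorem 1.4]{JL}. Our
formula reproduces the values $0.763$ and $0.885$ reported there for $k=3,4$.

\begin{table}[h]
\centering
\begin{tabular}{|c||c|c|c|c|}\hline
$k$&$c_*$&$\mu_*$&$\sigma^2$&$\lim\alpha^2/\epsilon^*(G)$\\ \hline\hline
3&3.351&1.793&9.75&1.46\\ \hline
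4&5.149&3.384&13.84&1.34\\ \hline
5&6.799&4.881&18.17&1.34\\ \hline
\end{tabular}
\caption{Scaling parameters for the codes of Theorem~\ref{thm}.}\label{tab}
\end{table}

\section{Exploring the residual graph}

\subsection{Notation}

For integers $b\le k$, with $\pi_b=0$ if $b<0$, put
\[
\rho_b=\frac{\psi_{b-1}}{\psi_b},\quad q_b=\frac{\pi_b}{\psi_b},\quad
\lambda_b=bq_b=\mu(\log\psi_b)',\quad
\kappa_b=\lambda_b-\lambda_{b-1}=-\mu(\log\rho_b)'.
\]
A Poisson variable conditioned to be at least $b$ has mean
$\mu\rho_b=\mu+\lambda_b$. Hence $\lambda_b$, $\rho_b$ and $q_b=1-1/\rho_{b+1}$
are non-decreasing in $b$. For $b\ge1$, subtracting one from this variable gives
the law for $b-1$ tilted by the decreasing function $1/(j+1)$. Hence
$0\le\kappa_b<1$. Since $\kappa_b\to0$ as $\mu\to\infty$, it is bounded away from
$1$ whenever $\mu$ is bounded away from $0$.

We abbreviate $\lambda=\lambda_{k-1}$, $q=q_{k-1}$ and $\kappa=\kappa_k$. Then
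$\lambda'<0$ and $\lambda(\mu_*)=1$. For $c\ge c_*$ let $\mu(c)$ be the largest
root of $\mu=c\psi_{k-1}(\mu)$, and let $\nu(c)=\psi_k(\mu(c))$. Along this curve
$d\log c=(1-\lambda)\,d\log\mu$.

Let $\ell=\lceil\log m\rceil$ and $\delta=\ell^{-\beta}$. Constants $C$ may depend
on $k$ and $\gamma$. We write $\Ot(x)$ for a quantity of modulus at most
$\ell^{r}x$, with $r$ independent of $\beta$ and $\gamma$. We write $\xi$ for any
quantity that is $\Ot(\delta^{1/8})$. First fix $\beta$ so large that each
$\Ot(\delta^{1/16})$ below is $o(1/\ell)$. Then fix $A_k$ so large that $\eta$,
and hence $1/d$, is smaller than all the powers of $\delta$ that we need. An
event is \emph{negligible} if its probability decays faster than any power of $m$.

Give the edges independent labels, uniform on $[0,d]$. At \emph{level} $c$ the
edges with label at most $c$ are erased, so that $\epsilon=c/d$. Define
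\[
c_0=2\ell,\qquad \nu(c_+)=\nu_*+\delta/2,\qquad c_-=c_*-\delta^{9/8}.
\]
Then $c_+-c_*=\Theta(\delta^2)$ and $1-\lambda(\mu(c_+))=\Theta(\delta)$. Let
$\chi$ be $0$ below $(\nu_*-2\delta)m$, $1$ above $(\nu_*-\delta)m$, and linear
in between. Our proxy for the threshold is the lifetime of the large core,
\[
L=\int_{c_-}^{c_+}\chi\big(|\core(c)|\big)\,dc ,
\]
where $|\core(c)|$ counts vertices.

\subsection{States and moves}

A \emph{state} $S=(c,F,b,X,g)$ consists of a level $c$, a subgraph $F$ of $G$ with
vertex set $V$, integer \emph{demands} $b(v)\le k$ for $v\in V$, a set $X$ of
\emph{exposed} edges of $G$ outside $F$, and a number $g(v)\ge0$ of \emph{ghosts}
at each vertex. It describes a random \emph{hidden} graph $H\subset F$ with law
proportional to
\[
z^{|H|}\prod_{v\in V}\mathbf 1[\deg_Hv\ge b(v)],\qquad z=\frac{c}{d-c_0}.
\]
The edges of $H\cup X$ receive independent labels, uniform on $[0,c]$. Cores at
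lower levels are taken in $H\cup X$, with each ghost counting as a permanent unit
of degree. The \emph{value} of the state is $u(S)=m\,\E L\in[0,m]$, where only
levels below $c$ contribute to $L$.

A vertex $v\in V$ holds $(k-b(v)-g(v)-\deg_Xv)_+$ \emph{tokens}. It is
\emph{settled} if it holds none, and \emph{plain} if $b(v)=k$ and it has no ghost
or exposed edge. A vertex outside $V$ is settled if $\deg_Xv=0$ or
$g(v)+\deg_Xv\ge k$. We explore a state by three moves.
\begin{itemize}
\item \emph{Query} a vertex $w$ holding a token. If $\deg_Hw>b(w)$, raise $b(w)$
by one. Otherwise reveal its hidden neighbours, lower their demands by one, and
delete $w$ with its exposed edges and ghosts.
\item Delete an unsettled vertex outside $V$, with its exposed edges and ghosts.
\item Draw a \emph{seed}: lower $c$ to the largest label and delete that edge. If
it was hidden, remove it from $F$ and lower the demands at its ends by one.
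\end{itemize}
A vertex is \emph{hit} each time its demand is lowered by a move. No move changes
the cores at the remaining levels. After each move, the conditional law of the
unrevealed data is that of the new state. If all vertices are settled, the core
at the current level contains $V$.

A state is \emph{$(\nu,\theta)$-regular} if every $v\in V$ has at most
$(\nu+\theta)d$ neighbours in $G[V]$ and at least $(\nu-\theta)d$ plain
neighbours in $F$. We always have $\nu\ge\gamma\nu_*/2$, $1\le c\le c_0$ and
$\ell^5/d\le\theta\le\ell^{-3}$. Let $\mu$ be the unique root of
$\mu=c\nu\rho_k(\mu)$. If $\nu=\nu(c)$, this root is $\mu(c)$.

The matrix $P$ is within $\eta$ in norm of the projection on constants. Hence a
regular state has $|V|/m=\nu+O(\theta+\eta)$, and the simple random walk $K$ on
$G[V]$ has non-trivial eigenvalues of modulus at most $C\eta$. With
$t=\lceil3\log m/\log(1/\eta)\rceil=o(\log m)$ we obtain
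\begin{equation}\label{mix}
K^i(v,w)\le2(C\eta)^i+C/m,\qquad K^t(v,w)=(1+O(\theta))/|V| .
\end{equation}

\subsection{Two estimates}

\begin{lemma}\label{local}
In a $(\nu,\theta)$-regular state, $\deg_Hv>\ell^2$ is negligible. For
$A\subset N_F(v)$ with $b(v)\le|A|\le\ell^2$,
\[
\Pr(N_H(v)=A)=\frac{e^{-\mu}}{\psi_{b(v)}(\mu)}
\prod_{w\in A}\frac{c\,\rho_{b(w)}(\mu)}{d}\;\big(1+O((c+|A|)\theta)\big).
\]
\end{lemma}

\begin{proof}
We use only $z=(c/d)(1+O(\ell/d))$. Let $\cZ(F,b)$ be the partition function, and
put
\[
R(v)=\frac{\cZ(F,b-1_v)}{\cZ(F,b)},\qquad
W_j=\sum_{A\subset N_F(v),\,|A|=j}z^j\cZ(F-v,b-1_A).
\]
Then $\cZ(F,b)=\sum_{j\ge b(v)}W_j$. If $b(v)\ge1$ we have
$R(v)=1+W_{b(v)-1}/\sum_{j\ge b(v)}W_j$, and otherwise $R(v)=1$. The ratio
$(j+1)W_{j+1}/W_j$ is a weighted average over $A$ of $z\sum_{w\in N_F(v)\setminus A}R(w)$,
with $R$ computed in $(F-v,b-1_A)$.

Since $R\ge1$, this ratio is at least $1/C$ for $j<k$. So $R\le C$ for all demands,
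provided the degrees of $F$ are at least $\nu d/2$. In turn the ratio is at most
$Cc$ for all $j$, which gives the tail bound.

For $i\le\ell^2$, let $\Delta_i$ be the largest value of
$|\log(R(v)/\rho_{b(v)}(\mu))|$ over all pairs obtained from $(F,b)$ by deleting
at most $i$ vertices and lowering demands at no more than $i\ell^2$ vertices.
These pairs are $(\nu,2\theta)$-regular, and $\Delta_i\le C$. For $j<\ell^2$ the
ratio above lies between $\mu e^{\pm(\Delta_{i+1}+C\theta)}$. Now $R(v)$ is
monotone in these ratios, and $-\mu(\log\rho_b)'=\kappa_b$. Therefore
\[
\Delta_i\le\kappa_0(\Delta_{i+1}+C\theta)+e^{-\ell^2}
\]
for a constant $\kappa_0<1$. Hence $\Delta_1=O(\theta)$. Insert this into
$\Pr(N_H(v)=A)=z^{|A|}\cZ(F-v,b-1_A)/\sum_{j\ge b(v)}W_j$.
\end{proof}

Call a token \emph{fresh} if its vertex was plain at the start of the exploration
under discussion and has since been hit exactly once. Lemma~\ref{local} has the
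following consequences.
\begin{itemize}
\item[(L1)] Up to total variation $\Ot(\theta)$, the set $N_H(v)$ is obtained by
drawing a Poisson$(\mu)$ number, conditioned to be at least $b(v)$, of
independent $K$-steps from $v$. Up to the same error these end at distinct plain
vertices.
\item[(L2)] A query at $v$ hits a given neighbour $w$ with probability at most
$\lambda c\rho_{b(w)}(1+O(c\theta))/(d\mu)$. This is at most
$\lambda(1+O(c\theta))K(v,w)$.
\item[(L3)] An edge $vw$ of $F$ lies in $H$ with probability
$(c/d)\rho_{b(v)}\rho_{b(w)}(1+O(c\theta))$.
\item[(L4)] While each vertex has $O(\theta d)$ neighbours that were hit,
querying a fresh token changes the number of fresh tokens by at least
$\lambda-1-O(c\theta)$ on average.
\end{itemize}

Negative demands are equivalent to $0$, so we may assume that a vertex initially
holds at most $k$ tokens. Let $Y_0(v)$ count these, and let $Y(v)$ be $Y_0(v)$ plus
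the number of hits at $v$ so far. Write $|Y|$ for the total and $\|\cdot\|$ for the
maximum over the initial $V$. Let $\Delta c$ be the decrease of the level.

\begin{lemma}\label{spread}
Explore, in any adapted order, a $(\nu,\theta)$-regular state with $X=\emptyset$,
$c=O(1)$ and $\theta\ge\delta^2$. Outside a negligible event, the following hold
up to and including the first time that $\|PY\|>\theta$.
\begin{itemize}
\item[(a)] If $\lambda(\mu)\le1+1/\ell$, then
$\|PY\|\le C(\ell\|PY_0\|+\ell\Delta c+|Y|/m+\delta^2)$.
\item[(b)] If $|Y_0|\le2$ and no seed is drawn, then
$\|PY\|\le m^{-1+o(1)}|Y|+\delta^3$.
\end{itemize}
\end{lemma}

\begin{proof}
Until that time the state is $(\nu,2\theta)$-regular. Let $K$ be the initial walk.
Fix $v$ and put $\phi_i=K^iP(\cdot,v)$. Then $\sum_w\phi_i(w)\le C$. The number of
queries at a vertex is at most its $Y$-value. So by (L2) and (L3) the
compensator of $\langle\phi_i,Y-Y_0\rangle$ is at most
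$(\lambda+C\theta)\langle\phi_{i+1},Y\rangle+C\Delta c$. Its jumps are at most
$k\|\phi_i\|$. The exponential supermartingale with parameter
$1/(2k\ell\|\phi_i\|)$ gives, at all times,
\[
\langle\phi_i,Y\rangle\le\langle\phi_i,Y_0\rangle+\Lambda\langle\phi_{i+1},Y\rangle
+C\Delta c+k\ell^3\|\phi_i\|,\qquad\Lambda=\lambda+C/\ell .
\]
Iterate from $i=0$ to $t-1$. By \eqref{mix}, $\langle\phi_t,Y\rangle\le C|Y|/m$.
Also $\|\phi_0\|\le\eta$ and $\Lambda^t\le m^{o(1)}$, so
$\sum_{i<t}\Lambda^i\|\phi_i\|\le\eta^{1/2}$. This proves (b). In case (a) we also
have $\Lambda^i\le C$ for $i\le t$, and $\langle\phi_i,Y_0\rangle\le C\|PY_0\|$ by
reversibility.
\end{proof}

\section{The critical region}

For $1\le j\le\ell^6$ let $\cC_j$ be the class of states such that
\begin{itemize}
\item $X=\emptyset$, all ghosts are in $V$, $c_-\le c\le c_+$, and
$|V|\le(\nu_*+\delta)m$;
\item the state is $(\nu_*,j\ell^3\delta)$-regular;
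\item each vertex of $V$ has at most $\ell\delta d+j\ell^5$ neighbours holding
tokens.
\end{itemize}
Deleting $\ell^5$ vertices, or altering their demands or ghosts, leads from
$\cC_j$ into $\cC_{j+1}$. In these states $\mu=\mu_*+O(\delta)$.

A \emph{run} from $S\in\cC_j$ is an exploration stopped at the latest when $c=c_-$
or $|V|<(\nu_*-3\delta)m$. Outside a negligible event it draws $O(\delta m)$ seeds.
Since $|Y_0|\le Cm\|PY_0\|$, Lemma~\ref{spread}(a) shows that throughout a run
\begin{equation}\label{run}
\|PY\|\le C\ell^2\delta,\qquad\text{and }\|PY\|\le C\delta\text{ if $S$ has no
token.}
\end{equation}

If $w\in V$ has a ghost, let $D(S,w)\ge0$ be the loss of value when one of its
ghosts is removed. Let $M_j\le m$ be the supremum of $D(S,w)$ over $S\in\cC_j$ and
$w$.

\begin{lemma}\label{gadget}
Let $S\in\cC_j$ and let $\Gamma$ be a set of at most $\ell^5$ vertices. Let $T,T'$
be states with the same $c,F,b$ as $S$, the same ghosts outside $\Gamma$, and all
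exposed edges inside $\Gamma$. Then $u(T)-u(T')=\Ot(1+M_{j+2})$. If every vertex
of $\Gamma$ is settled in both states, then $u(T)-u(T')=\xi(1+M_{j+2})$.
\end{lemma}

\begin{proof}
Form $T^+$ and $T^-$ from $S$ by giving each vertex of $\Gamma\cap V$ either $k$
ghosts or none. For any labels, the cores of $T$ and $T'$, restricted to $V$, lie
between those of $T^-$ and $T^+$. The vertices of $\Gamma\setminus V$ change $mL$
by at most $|\Gamma|(c_+-c_-)/\delta=\xi$. Removing the ghosts of $T^+$ one at a
time gives the first bound.

For the second, some exposed edge has label above $c_-$ with probability
$\Ot(\delta)$, and in that case we use the first bound. Otherwise make a run that
never queries $\Gamma$ and draws seeds only when no token outside $\Gamma$ is
left. Its moves are valid for both states. Stop as soon as $\Gamma$ has been hit
and no token outside $\Gamma$ is left.

At every level passed before this time all vertices are settled in both states,
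so the two cores differ only inside $\Gamma$. These levels contribute $\xi$. If
the run ends at $c_-$ or because $V$ is too small, no further level contributes.
By (L2), (L3) and \eqref{run}, $\Gamma$ is hit with probability $\Ot(\delta)$. In
that case the current versions of $T^\pm$ lie in $\cC_{j+2}$, and the argument of
the first paragraph applies to them.
\end{proof}

We use three operations on states. The state $S^w$ has the demand at $w$ lowered
by one and a ghost added there. The state $S\setminus w$ has $w$ deleted, with no
other demand changed. The state $S-e$ has the edge $e$ removed from $F$. For a set
$A$, the state $S^A$ is obtained by applying the first operation at each of its
vertices.

\begin{lemma}\label{silent}
Let $S\in\cC_j$ and $M=M_{j+\ell^2}$. Then $u(S^w)-u(S)$ and
$u(S\setminus w)-u(S)$ are $\Ot(1+M)$. They are $\xi(1+M)$ if $w$ holds no token.
Moreover $u(S-e)-u(S)=\xi(1+M)$.
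\end{lemma}

\begin{proof}
Reveal $A=N_H(w)$ and regard the edges from $w$ to $A$ as exposed. Compare the
resulting state with $(S\setminus w)^A$ by Lemma~\ref{gadget}, with
$\Gamma=A\cup\{w\}$. This gives
\begin{equation}\label{star}
u(S)=\E\,u\big((S\setminus w)^A\big)+\mathrm{err},\qquad
\mathrm{err}=\Ot(1+M_{j+3}).
\end{equation}
By (L1), $A$ is plain with probability $1-\Ot(\delta)$. So if $w$ holds no token,
then $\mathrm{err}=\xi(1+M_{j+3})$.

The same formula holds for $S^w$, with a set $A'$. By (L1) we can couple the sets
so that, outside probability $\Ot(\delta)$, $A'\subset A$ and both are plain. The
mean of $|A\setminus A'|$ is $\kappa_{b(w)}+\Ot(\delta)$.

Let $s_j$ be the supremum of $|u(S^w)-u(S)|$ over $\cC_j$, and $s_j'$ the supremum
restricted to $w$ without tokens. Subtracting the two versions of \eqref{star}, we
find a constant $\kappa_0<1$ such that
\[
s_j\le\kappa_0s_{j+1}+\Ot(1+M_{j+3}),\qquad
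s_j'\le\kappa_0s_{j+1}'+\Ot(\delta)s_{j+1}+\xi(1+M_{j+3}).
\]
Iterate each inequality $\lceil\ell^{3/2}\rceil$ times and use $s_j\le m$. This
proves the claims for $S^w$. Those for $S\setminus w$ follow from \eqref{star}.

Finally, let $e=vv'$ and let $T_e$ be $S$ conditioned on $e\in H$, with $e$
exposed. Then
\begin{equation}\label{edge}
u(S)-u(S-e)=\Pr(e\in H)\,[u(T_e)-u(S-e)].
\end{equation}
The probability is $O(1/d)$. The bracket is $\Ot(1+M)$, as we see by comparing
both terms with $u((S-e)^{\{v,v'\}})$.
\end{proof}

Let $\cC_j^+$ consist of the states in $\cC_j$ that have $c=c_+$, are
$(\nu(c_+),j\delta^2)$-regular, and have tokens at no more than $j\ell^5$
vertices. A ghost is \emph{standard} if it is the only ghost at a vertex of demand
$k-1$. Put
\[
D_*=\frac{c_*}{\mu_*\psi_{k-1}(\mu_*)} .
\]
The next lemma is the heart of the proof.

\begin{lemma}\label{main}
(a) $M_j=\Ot(1)$ for $j\le\ell^4$.

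(b) If $j\le\ell$, $S\in\cC_j^+$ and $w$ has a standard ghost, then
$D(S,w)=D_*+\xi$.

(c) If $j\le\ell^4$ and $S\in\cC_j^+$, then $\E L=O(\delta^{5/4})$.
\end{lemma}

\begin{proof}
Let $S\in\cC_j$ and $M=M_{j+2\ell^2}$. Let $\bar D(S)$ be the average of
$D(S^v,v)$ over plain $v$. In this proof $q=q(\mu_*)=1/(k-1)$.

\emph{Step 1: moving a ghost.} If $w$ holds tokens, query it until it is settled
or deleted. In the latter case the ghost is irrelevant. If $b(w)+g(w)>k$, then
$D(S,w)=\xi(1+M)$ by Lemma~\ref{gadget}. We may therefore assume $b(w)+g(w)=k$.

Removing the ghost creates one token. Query it, then the tokens it creates, and so
on, leaving those of generation $t$ untouched. Call the latter $v_1,\dots,v_Z$, in
the planar order of the tree. Abort if the tree exceeds $\ell^4$ vertices, or if it
reaches a vertex that is not plain or was seen before.

By (L1), up to total variation $\Ot(\delta)$, the tree is a Galton--Watson tree
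whose positions follow $K$ independently of its shape. The root has $b(w)$
children with probability $q_{b(w)}(\mu_*)$ and none otherwise. Every other vertex
has $k-1$ children with probability $q$ and none otherwise, so the branching is
critical. The size of its first $t$ generations has a bounded exponential moment
at parameter $1/(Ct^2)$. Hence aborting has probability $\Ot(\delta)$. In that case
we apply the first bound of Lemma~\ref{gadget} to the revealed edges.

Otherwise, let $S_1$ be the final state with a ghost added at each $v_i$. Let $S_i$
be $S_1$ without the ghosts at $v_1,\dots,v_{i-1}$. Conditioning $S$ on the same
information gives the hidden part of $S_1$, together with the exposed tree. All
vertices of the tree are settled in both states. So Lemma~\ref{gadget} gives
\[
D(S,w)=\E\sum_{i=1}^ZD(S_i,v_i)+\xi(1+M).
\]
The state $S_1$ arises from $S^{v_1}$ by at most $\ell^4$ operations of
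Lemma~\ref{silent} at vertices without tokens. The same holds when the ghost at
$v_1$ is removed from both states. Thus $D(S_1,v_1)=D(S^{v_1},v_1)+\xi(1+M)$. By
\eqref{mix}, $v_1$ is uniform up to $\Ot(\delta)$. With $p=\Pr(Z\ge1)$ computed in
the Galton--Watson tree,
\begin{equation}\label{move}
D(S,w)=p\,\bar D(S)+\E\sum_{i=2}^ZD(S_i,v_i)+\xi(1+M).
\end{equation}
If $b(w)=k-1$, then $\E Z=1$, and $p\ge1/(Ct)$ by the second moment method. If
$b(w)<k-1$, then $\E Z\le\lambda_{k-2}(\mu_*)<1$. In both cases
$\E(Z-1)_+\le1-1/(Ct)$.

\emph{Step 2: uniform help.} Let $\varphi(c')=\E\chi(|\core(c')|)$. Apply Russo's
formula to the thinning of $H$ and integrate over levels:
\begin{equation}\label{russo}
\sum_{e}\E\big[(L(H)-L(H-e))\,\mathbf 1_{e\in H}\big]
=\int_{c_-}^{c}c'\,d\varphi(c')\le c_+ .
\end{equation}
The expected number of hidden edges with plain ends is
$\frac12m\mu_*\psi_{k-1}(\mu_*)(1+\Ot(\delta))$. Each end of such an edge is
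uniform up to $\Ot(\delta)$.

Condition on $e=vv'\in H$ and let $T=(S-e)^{\{v,v'\}}$. By Lemma~\ref{gadget},
deleting $e$ costs $D(T,v)+D(T^-,v')+\xi(1+M)$, where $T^-$ lacks the ghost at $v$.
By Lemma~\ref{silent}, $D(T,v)=D(S^v,v)+\xi(1+M)$. In $T^-$, query $v$. With
probability $1-q+\Ot(\delta)$ it becomes plain again, and the second term is then
$D(S^{v'},v')+\xi(1+M)$. Otherwise $v'$ still has a standard ghost. So the plain
edges contribute to the left side of \eqref{russo} the amount
\begin{equation}\label{plain}
\tfrac12\mu_*\psi_{k-1}(\mu_*)\big[(2-q)\bar D(S)+qD'\big]+\xi(1+M).
\end{equation}
Here $D'\ge0$ is an average of effects of standard ghosts, in states that differ
from $S$ at $O(1)$ vertices.

\emph{Step 3: proof of (a).} All terms of \eqref{russo} are non-negative, so
$\bar D(S)\le C+\xi(1+M)$. Then \eqref{move} gives
\[
M_j\le\Big(1-\frac1{Ct}\Big)M_{j+2\ell^2}+C .
\]
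Iterating $\ell^3$ times, we get $M_j=O(t)$.

\emph{Step 4: proof of (c).} Make a run, drawing seeds only when no token is left.
Seeds with plain ends arrive at rate at least $m/C$ per unit of level. By (L1), the
first $\delta^{-1/2}$ queries after such a seed follow a critical Galton--Watson
process, up to total variation $\Ot(\delta^{1/2})$. That process lasts at least $i$
steps with probability at least $1/(C\sqrt i)$. These queries therefore delete at
least $\delta^{-1/4}/C-\Ot(1)$ vertices on average. Only $O(\delta m)$ vertices can
be deleted before $\chi$ vanishes. This proves (c).

\emph{Step 5: proof of (b).} Let $S\in\cC_j^+$ with $j\le\ell^4/2$. Since $\varphi$
is non-decreasing, (c) gives $\varphi(c_-)=\xi$. Also $1-\lambda\ge\delta/C$. So by
(L2) and Azuma's inequality, the initial tokens cause at most $\delta^{-3}$
queries outside a negligible event. Hence $\varphi(c_+)=1-\xi$, and the integral in
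\eqref{russo} is $c_*+\xi$. By (a), the $\Ot(\delta m)$ edges with an end that is
not plain contribute $\xi$. Thus \eqref{plain} becomes
\[
(2-q)\bar D(S)+qD'=2D_*+\xi .
\]
Let $\Delta_j$ be the supremum of $|D(S,w)-D_*|$ over standard ghosts in $\cC_j^+$.
Since $q\le1/2$, we have $|\bar D(S)-D_*|\le\Delta_{j+1}/3+\xi$. Now \eqref{move},
with $\E Z=1$, gives
\[
\Delta_j\le(1-2p/3)\Delta_{j+1}+\xi .
\]
Iterate $\ell^3$ times.
\end{proof}

\section{The approach to the critical region}

Call a state \emph{early with accuracy $\theta$} if $c\ge c_+$, it is
$(\nu(c),\theta)$-regular, it has no ghost, and $b(v)+\deg_Xv\le k$ on $V$. We also
require at most $\ell^4$ exposed edges and at most $\delta^{-4}$ tokens. We explore
such a state down to level $c_+$, drawing seeds only when all vertices are settled.

The queries that follow a seed on a hidden edge, with exposed edges treated as
ghosts, form an \emph{ordinary avalanche}. The initial tokens and the changes of
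$X$ start at most $\ell^4+1$ other avalanches.

\begin{lemma}\label{early}
There is $C_0=C_0(k)$ such that the following holds for an early state with
accuracy $\theta\in[\delta^{2C_0+4},\delta^{C_0+3}]$.

(a) Outside a negligible event, every state visited is
$(\nu(c'),\theta\delta^{-C_0})$-regular at its level $c'$, and every ordinary
avalanche has at most $\delta^{-3}$ queries.

(b) Suppose that a component of $X$ is a star with centre $w\notin V$ and at most
$\ell^2$ leaves. Suppose that the leaves lie in $V$ and have demand $k-1$. Let $B$
retain each edge of the star independently with probability $\mu(c_+)/\mu(c)$.
Under a suitable coupling, with probability $1-\Ot(\delta)$, what remains of the
star at the end is $B$ if $|B|\ge k$, and nothing otherwise.
\end{lemma}

\begin{proof}
Let $\Theta\ge\theta$ be the worst accuracy so far, and stop if it exceeds
$\theta\delta^{-C_0}\le\delta^3$. Each query lowers the number of tokens by at
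least $\delta/C$ on average. By Azuma's inequality, outside a negligible event, an
ordinary avalanche has at most $\delta^{-3}$ queries, and the others have at most
$\delta^{-6}$ in total.

In a settled state, let $r(v)$ be the rate at which ordinary avalanches delete $v$,
per unit decrease of $\log c$. It equals the expected number of hidden edges whose
removal deletes $v$. With $b=b(v)$ we claim, up to a negligible additive error,
\begin{equation}\label{rate}
r(v)=\frac{\lambda_b}{1-\lambda}\Big(1+O\Big(\frac{c\,\Theta}{1-\lambda}\Big)\Big).
\end{equation}

For the upper bound, sum over seed edges with weights $\Pr(e\in H)$. By (L3), (L2)
and induction, the expected number of generation-$i$ tokens at $v$ is at most
$\mu\rho_b\lambda^i(1+Cc\Theta)^{i+1}$. Each deletes $v$ with probability at most
$q_{b-1}(1+Cc\Theta)$, and $\mu\rho_bq_{b-1}=\lambda_b$. Now sum over $i$.

For the lower bound, $v$ has exactly $b$ hidden edges with probability
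$q_b(1+O(c\Theta))$. In that case delete it, and then query only fresh tokens. The
vertices deleted in this way have degree exactly $k$ and form a connected set.
Removing any edge incident to this set deletes $v$, and different queries
correspond to different such edges. By (L4) and optional stopping, the expected
number of queries is at least $b(1-C\Theta)/(1-\lambda+Cc\Theta)$. This proves
\eqref{rate}.

Along the curve, $d\log\nu=\lambda_k(1-\lambda)^{-1}d\log c$. By \eqref{rate}, the
drift of $P\mathbf 1_V(v)-\nu(c)$ is therefore $O(c\Theta/(1-\lambda))\,|d\nu|$. Its
martingale part has jumps at most $\delta^{-3}/d$ and predictable variation
$O(\delta^{-3}/d)$. By Freedman's inequality \cite{Fre} it stays below $\theta$
outside a negligible event.

The avalanche in progress, the non-ordinary avalanches, the exposed edges and the
at most $\ell^2$ seeds at a vertex each alter the accuracy by $O(\theta)$. Since
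$\int c\,d\nu/(1-\lambda)=O(\log(1/\delta))$, Gronwall's inequality gives
$\Theta<\theta\delta^{-C_0}$ for a suitable $C_0$. This proves (a).

For (b), an edge of the star is lost when its label is passed, at rate $1$, or when
its leaf is deleted, at the rate \eqref{rate} with $b=k-1$. The sum is
$(1-\lambda)^{-1}=d\log\mu/d\log c$, up to a relative error $\Ot(\delta^2)$. A query
hits a given leaf with probability $O(1/d)$. So outside probability
$\delta^{-7}/d$, while $w$ is present, no avalanche hits two leaves and no
non-ordinary avalanche hits any. The edges thus disappear as independent clocks
would, until fewer than $k$ are left and $w$ is deleted.
\end{proof}

Let $S_w$ be $S$ with the demand at $w$ lowered by one, and put
$h(S,w)=u(S)-u(S_w)$. Define
\[
\hat h(\mu)=\frac{c_*}{1+\kappa}\Big(\frac1{\psi_k}-\frac1{\psi_{k-1}}\Big).
\]

\begin{lemma}\label{incr}
Let $S$ be early with accuracy $2\delta^{C_0+4}$, with $X=\emptyset$ and at most
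$\delta^{-4}/2$ tokens. Then $h(S,w)$ and $u(S\setminus w)-u(S)$ are $\Ot(1)$, and
$u(S-e)-u(S)=\xi$. If $w$ is plain, then $h(S,w)=\hat h(\mu(c))+\xi$.
\end{lemma}

\begin{proof}
All states in this proof are early with accuracy $\delta^{C_0+3}$. First observe:
\begin{equation}\label{crude}
\text{removing exposed edges from such a state changes its value by }\Ot(1).
\end{equation}
Indeed, explore the larger state down to $c_+$. The moves are also valid for the
smaller one. Then apply Lemmas~\ref{early}(a), \ref{gadget} and \ref{main}(a).

Let $A$ and $A'$ be the hidden neighbourhoods of $w$ in $S$ and $S_w$. Couple them
by (L1) so that, outside probability $\Ot(\delta^3)$, $A'\subset A$ and both are
plain. For $A'\subset A$, let $T_{A,A'}$ be the state in which $w$ has left $V$, the
demands on $A$ are lowered, and the edges from $w$ to $A'$ are added to $X$. Then
$u(S)=\E u(T_{A,A})$ and $u(S_w)=\E u(T_{A',A'})$. Moreover
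\begin{equation}\label{rec}
u(T_{A,A})-u(T_{A',A'})=\big[u(T_{A,A})-u(T_{A,A'})\big]
-\sum_{w'\in A\setminus A'}h(S',w'),
\end{equation}
where $S'$ denotes the successive intermediate states. If the coupling fails,
compare both terms with $T_{A\cup A',A\cup A'}$ instead.

The bracket is $\Ot(1)$ by \eqref{crude}, and the mean of $|A\setminus A'|$ is at
most a constant $\kappa_0<1$. Each use of \eqref{rec} adds $O(\ell^2)$ exposed edges
and tokens, so we may iterate it $\lceil\ell^{3/2}\rceil$ times. This gives
$h=\Ot(1)$, for $S$ and for the states reached in the same number of further
iterations. The bounds for $S\setminus w$ and $S-e$ follow from
$u(S)=\E u(T_{A,A})$, \eqref{crude} and \eqref{edge}.

Now let $w$ and $A$ be plain. To evaluate the bracket, explore $T_{A,A}$ down to
$c_+$. Let $B\subset A$ index the surviving edges of the star, and put $B'=B\cap A'$.
Lemma~\ref{gadget} lets us replace the remaining exposed edges by ghosts, at cost
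$\xi$. The resulting states lie in $\cC_2^+$.

If $|B'|\ge k$, the smaller state lacks $|B|-|B'|$ standard ghosts. If
$|B'|<k\le|B|$, it loses $w$ and lacks $|B|$ of them. So with
$f(i)=i\,\mathbf 1[i\ge k]$, Lemma~\ref{main}(b) shows that the difference is
$D_*(f(|B|)-f(|B'|))+\xi$.

By Lemma~\ref{early}(b) we may treat $B$ as an independent thinning of $A$. Write
$\mu_+=\mu(c_+)$. Since $f$ vanishes below $k$,
\[
\E f(|B|)=\frac{\mu_+\psi_{k-1}(\mu_+)}{\psi_k(\mu)}+\xi,\qquad
\E f(|B'|)=\frac{\mu_+\psi_{k-1}(\mu_+)}{\psi_{k-1}(\mu)}+\xi .
\]
The mean of the bracket is therefore $(1+\kappa)\hat h+\xi$. The sum in \eqref{rec}
has $\kappa+\xi$ terms on average, and each $w'$ is plain in its state $S'$. Hence
$h-\hat h$ is, up to $\xi$, equal to $-\kappa$ times an average of quantities of the
same form. Iterating $\lceil\ell^{3/2}\rceil$ times finishes the proof.
\end{proof}

\section{Proof of the scaling law}

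We first show that the core spends almost no time at intermediate sizes.

\begin{lemma}\label{gap}
The measure of the set of $c\in[c_-,c_+]$ for which
$\gamma\nu_*m\le|\core(c)|\le(\nu_*-\delta)m$ is $o(m^{-1/2})$ in probability.
\end{lemma}

\begin{proof}
Fix $c$ and condition on the vertex set $V$ of the core, with $\nu=|V|/m$ in the
stated range. Whether the outside of $V$ can be peeled does not depend on the edges
inside $V$. So the erased edges inside $V$ form a hidden graph with all demands $k$
and $z=c/(d-c)$. Lemmas~\ref{local} and \ref{spread} apply to this $z$ as well.

Let $\theta=\delta^2$ and $B_0=\{v\in V:|P\mathbf 1_V(v)-\nu|>\theta\}$. Then
$|B_0|\le\eta^2m/\theta^2$. Remove the vertices of $B_0$ from $V$, exposing their
edges. Continue, one vertex at a time, with any vertex that has more than
$\theta d$ neighbours in the set $T$ of removed vertices and ends of exposed edges.

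Suppose that all degrees revealed are at most $\ell$. Let $B$ be the removed set.
While $|B|\le2|B_0|+1$ we have $|T|\le(\ell+1)|B|\le\theta m/2$. The spectral bound
then gives $|B\setminus B_0|\le4\eta^2|T|/\theta^2\le|B|/2$. So the process stops
with $|B|\le2|B_0|$, in a $(\nu,2\theta)$-regular state. Replace the exposed edges
by ghosts, which can only reduce avalanches.

Since $c\nu\le c_*\nu_*-\delta$, this state has $\lambda\ge1+\delta/C$. It has at
least $m/C$ hidden edges with plain ends on average. Condition on one of them,
delete it, and query fresh tokens for at most $m^{2/3}$ steps. By
Lemma~\ref{spread}(b), (L4) applies throughout. The number of fresh tokens has
bounded increments and drift at least $\delta/C$. It therefore stays positive with
probability at least $\delta/C$, and then at least $m^{2/3}/C$ vertices are deleted.

Let $\mathcal E$ be the event that all degrees at level $c_+$ are at most $\ell$.
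It has probability $1-o(1)$. By Russo's formula,
\[
\frac{d}{dc}\E|\core(c)|\ \ge\ \frac{\delta m^{5/3}}{C}\,
\Pr\big(\mathcal E,\ \gamma\nu_*m\le|\core(c)|\le(\nu_*-\delta)m\big).
\]
The left side integrates to at most $m$, and $m^{-2/3}/\delta=o(m^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
With probability $1-o(1)$ all degrees at level $c_0$ are at least $k$. Condition on
this event. We obtain the state with $F=G$ and all vertices plain, which is early
with accuracy $\delta^{2C_0+4}$. Explore it, drawing seeds only when no token is
left, until $c=c_-$ or $|V|<(\nu_*-2\delta)m$. At that time $L$ is determined.

Consider the martingale formed by the conditional expectations of $mL$, giving each
query one unit of time. Between moves it is continuous and of finite variation. Its
jumps are the changes of $u$. Stop it if Lemma~\ref{early}(a) or \eqref{run} fails,
which is a negligible event.

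\emph{Below $c_+$.} By the second part of \eqref{run}, the states lie in $\cC_1$ and
there are $O(\delta m)$ moves. By Lemmas~\ref{silent} and \ref{main}(a), each jump
is $\Ot(1)$. The quadratic variation is $\Ot(\delta m)=o(m)$.

\emph{Above $c_+$.} By Lemma~\ref{incr}, each jump is $\Ot(1)$, and a seed causes a
jump $-2\hat h+\xi$. Consider a query of a fresh token at $w$. With probability
$1-q(1+\Ot(\delta^3))$ the vertex survives, and the jump is $\hat h+\xi$. Otherwise
the new value is $u(S\setminus w)-(k-1)\hat h+\xi$, whichever plain neighbours are
revealed.

The jump has mean zero, so its conditional variance is
\[
\hat h^2(1-q)/q+\Ot(\delta^{1/16}).
\]
For $q\ge\delta^{1/16}$ this follows by solving for the second value of the jump.
For smaller $q$, both the variance and the main term are $\Ot(q)$.

By (L3), an interval $d\mu$ contains on average
$\frac12m\psi_{k-1}(1-\lambda)\,d\mu$ seeds. By (L2), (L4) and optional stopping,
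each causes $2/(1-\lambda)$ queries on average. Both counts have relative error
$\Ot(\delta^2)$, and all but that fraction of the queries are at fresh tokens. An
avalanche contributes at most $\Ot(\delta^{-3})$ to the quadratic variation, so the
total concentrates around its compensator. Divided by $m$, the quadratic variation
therefore converges in probability to
\begin{equation}\label{var}
\int_{\mu_*}^\infty\hat h^2\,\psi_{k-1}\Big[2(1-\lambda)+\frac{1-q}{q}\Big]d\mu .
\end{equation}

\emph{Evaluating the variance.} Put $a=\lambda_k$ and $y=1-\lambda$. Then
$1+\kappa=a+y$, $(1-q)/q=\mu/a$ and $\hat h=c_*a/(\mu\psi_{k-1}(a+y))$. We have
\[
\mu a'=a(k-\mu-a),\qquad\mu\lambda'=\lambda(k-1-\mu-\lambda),\qquad
(k-1)a=\lambda(\mu+a).
\]
Using these identities, the integrand of \eqref{var} is
\[
c_*^2\,\frac{2a^2y+a\mu}{\mu^2\psi_{k-1}(a+y)^2}
=-c_*^2\,\frac{d}{d\mu}\left[\frac1{\psi_{k-1}}
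\Big(1+\frac{ay}{\mu(a+y)}\Big)\right].
\]
The bracket equals $c_*/\mu_*$ at $\mu_*$, where $y=0$, and tends to $1$ at
infinity. So \eqref{var} equals $\sigma^2$.

\emph{Conclusion.} The jumps are $o(\sqrt m)$. The martingale central limit theorem
\cite[Theorem 3.2]{HH}, applied along a sufficiently fine time grid, gives
\[
\sqrt m\,(L-\E L)\Rightarrow N(0,\sigma^2).
\]
Let $c_\gamma$ be the least level at which the core has at least $\gamma\nu_*m$
vertices. By Lemma~\ref{early}(a), $c_\gamma\le c_+$ with high probability. By
Lemma~\ref{gap}, $\max(c_\gamma,c_-)=c_+-L+o(m^{-1/2})$ in probability. By
Lemma~\ref{main}(c) and Markov's inequality, $L\le\delta^{6/5}$ with high
probability, and so $c_\gamma>c_-$.

Thus $\sqrt m\,(c_\gamma-c_++\E L)\Rightarrow N(0,\sigma^2)$. The median
$d\,\epsilon^*(G)$ of $c_\gamma$ is therefore $c_+-\E L+o(m^{-1/2})$, which tends to
$c_*$. Finally, $\blockg(G,\epsilon)=\Pr(c_\gamma\le d\epsilon)$ and
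$d\sqrt m/\sigma=\sqrt n/\alpha$. The convergence is uniform because the limit law
is continuous.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
A connected subgraph with $s$ vertices and minimum degree at least $3$ contains a
spanning tree and at least $s/2$ further edges. The graph $G$ has at most
$m(ed)^{s-1}$ trees with $s$ vertices. If $s\le\gamma m$, their vertex sets span at
most $\gamma ds$ edges of $G$, by the spectral bound.

For small $\gamma$, the probability that such a subgraph is erased at level $c_+$ is
therefore at most
\[
m(ec_+)^s(2e\gamma c_+)^{s/2}\le me^{-s}.
\]
The girth assumption and the Moore bound force $s\ge2\log m$. So with high
probability, at every level up to $c_+$, the core is either empty or has more than
$\gamma m$ vertices. Above $c_+$ both $\block$ and $\blockg$ tend to one. Hence
$\sup_\epsilon|\block-\blockg|\to0$.
\end{proof}

\begin{thebibliography}{99}
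\small
\bibitem{AMRU04} A.~Amraoui, A.~Montanari, T.~Richardson and R.~Urbanke,
Finite-length scaling and finite-length shift for low-density parity-check codes,
arXiv:cs/0410019, 2004.
\bibitem{AMRU09} A.~Amraoui, A.~Montanari, T.~Richardson and R.~Urbanke,
Finite-length scaling for iteratively decoded LDPC ensembles, \emph{IEEE Trans.
Inform. Theory} 55 (2009).
\bibitem{BCZ} E.~Bayraktar, S.~Chakraborty and X.~Zhang, $K$-core in percolated
dense graph sequences, arXiv, 2020.
\bibitem{BCHSS} C.~Borgs, J.~Chayes, R.~van der Hofstad, G.~Slade and J.~Spencer,
Random subgraphs of finite graphs I, \emph{Random Structures Algorithms} 27 (2005).
\bibitem{CG} Z.~Chen and Y.~Gu, Fast sampling of $b$-matchings and $b$-edge covers,
\emph{Proc. SODA}, 2024.
\bibitem{DM} A.~Dembo and A.~Montanari, Finite size scaling for the core of large
random hypergraphs, \emph{Ann. Appl. Probab.} 18 (2008).
\bibitem{Fre} D.~Freedman, On tail probabilities for martingales, \emph{Ann.
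Probab.} 3 (1975).
\bibitem{HH} P.~Hall and C.~Heyde, \emph{Martingale Limit Theory and Its
Application}, Academic Press, 1980.
\bibitem{HL} O.~Heilmann and E.~Lieb, Theory of monomer-dimer systems, \emph{Comm.
Math. Phys.} 25 (1972).
\bibitem{HN} R.~van der Hofstad and A.~Nachmias, Hypercube percolation, \emph{J.
Eur. Math. Soc.} 19 (2017).
\bibitem{JL} S.~Janson and M.~Luczak, Asymptotic normality of the $k$-core in random
graphs, \emph{Ann. Appl. Probab.} 18 (2008).
\bibitem{KLS} M.~Krivelevich, E.~Lubetzky and B.~Sudakov, Asymptotics in percolation
on high-girth expanders, arXiv:1803.11553.
\bibitem{LW} A.~Liebenau and N.~Wormald, Asymptotic enumeration of graphs by degree
sequence, and the degree sequence of a random graph, \emph{J. Eur. Math. Soc.} 26
(2024).
\bibitem{LPS} A.~Lubotzky, R.~Phillips and P.~Sarnak, Ramanujan graphs,
\emph{Combinatorica} 8 (1988).
\bibitem{LMSS} M.~Luby, M.~Mitzenmacher, A.~Shokrollahi and D.~Spielman, Efficient
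erasure correcting codes, \emph{IEEE Trans. Inform. Theory} 47 (2001).
\bibitem{Nac} A.~Nachmias, Mean-field conditions for percolation on finite graphs,
\emph{Geom. Funct. Anal.} 19 (2009).
\bibitem{PSW} B.~Pittel, J.~Spencer and N.~Wormald, Sudden emergence of a giant
$k$-core in a random graph, \emph{J. Combin. Theory Ser. B} 67 (1996).
\bibitem{SS} M.~Sipser and D.~Spielman, Expander codes, \emph{IEEE Trans. Inform.
Theory} 42 (1996).
\bibitem{Tan} R.~M.~Tanner, A recursive approach to low complexity codes,
\emph{IEEE Trans. Inform. Theory} 27 (1981).
\bibitem{TZ} J.-P.~Tillich and G.~Z\'emor, Discrete isoperimetric inequalities and
the probability of a decoding error, \emph{Combin. Probab. Comput.} 9 (2000).
\end{thebibliography}
\end{document}
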